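# Kelly turnpikes and phase transitions in penalized robust utility maximization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find the long-horizon optimal portfolio in the robust investment game of Guo, Langrené, Loeper and Ning, where the market pays an additive penalty for its choice of drift and covariance. Wealth is measured against a benchmark growing at a constant rate. For an explicit interval of rates, the investor forgets her utility function. The market selects the least penalized model in which the benchmark's growth rate cannot be beaten, and the optimal portfolio converges to the Kelly portfolio of that model. The first two terms of the value, of orders $T$ and $\ln T$, are also independent of the utility. For power utility we compute the limiting controls for every risk aversion and for all rates except at most two thresholds. When relative risk aversion exceeds one, the limiting portfolio is discontinuous in the rate. The limits hold for any number of assets and any strictly convex penalty.

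AMS subject classifications: 91G10, 49N70, 35K55, 35B40, 35C07

## 1 Introduction

This paper is about long-horizon investment under model uncertainty. When the drift $\mu$ and covariance $\Sigma$ are known constants, Merton (1969) showed that an investor with utility $x^\gamma/\gamma$ holds $1/(1-\gamma)$ times the growth-optimal portfolio $\Sigma^{-1}(\mu-r\mathbf 1)$ of Kelly (1956). She does so at every horizon. Merton and Samuelson (1974) used this fact against the idea that a distant horizon should make every investor maximize growth. Turnpike theorems support their view: in a growing market, an investor whose utility resembles a power at large wealth ends up with the Merton portfolio of that power. See Dybvig et al. (1999), Guasoni et al. (2014) and, for rates, Bian and Zheng (2015).

Confining the unknown parameters to a compact convex set changes little. The investor holds the Merton portfolio of a worst model (Biagini and Pınar, 2017; Neufeld and Nutz, 2018). Kim and Wong (2026) extend this reduction to a wide class of objectives. Knispel (2012) finds the long-run growth rate of robust power utility in a factor model, using the scaling in wealth. Kardaras and Robertson (2012) take robust growth itself as the objective.

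Alternatively, implausible models can be penalized, as in Hansen and Sargent (2001) and Schied (2007). An additive penalty destroys the scaling of power utility, which is why Maenhout (2004) rescales the penalty by the value function. Guo, Langrené, Loeper and Ning (2019), hereafter GLLN, keep the penalty additive and apply it to the covariance as well as the drift. For logarithmic utility they find constant optimal controls, which lie between the non-robust and the worst-case solutions. For power utility they report that no analytical solution is available, and they compute the value numerically at a one-year horizon.

We ask what becomes of this compromise as the horizon grows. Which model does the market choose, and how risk averse is the investor towards it? We allow wealth to be measured against a benchmark $e^{gT}$, the case $g=0$ being that of GLLN. There are three main results.

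First, for an explicit interval of $g$ and a large class of utilities, the relative risk tolerance of the value function tends to one. The class includes every power $0<\gamma<1$. The investor holds the Kelly portfolio of the cheapest model whose maximal growth rate is $g$ (Theorem 1). With one asset of uncertain volatility, the fraction invested tends to
$$\frac{2(g-r)}{\mu-r},$$
which involves neither the utility, nor the penalty, nor the reference volatility.

Second, in this regime the utility affects the value only through a bounded term (Theorem 2).

Third, we obtain the whole phase diagram for power utility (Theorem 3). For $g=0$ and $r\ge0$ the compromise disappears. An investor with $\gamma>0$ eventually behaves as if the worst model were certain, and an investor with $\gamma<0$ as if the reference model were.

To our knowledge, these limits have not been determined before. The closest results concern the large deviations criteria of Pham (2003) and Stutzer (2003), surveyed by Pham (2014), in which a target growth rate selects a risk aversion. There the model is known and the objective is a probability. Their Black–Scholes portfolios reappear as special cases in Section 6.

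A dual equation of the type we use appears, for drift penalties, in Källblad et al. (2018). Our barriers are suggested by the rarefaction and shock waves of Il'in and Oleinik (1960). Their theorems concern bounded data, whereas our thresholds are set by the exponential growth of the data. We also use the coincidence argument of Karlin and McGregor (1959).

Section 2 sets up the game and Section 3 gives its dual equation. Section 4 contains the Kelly turnpike, Section 5 the phase diagram and Section 6 explicit examples. The longer proofs are in the appendices.

## 2 Problem formulation

There are $d$ risky assets and a bank account with rate $r\in\mathbb R$. A *model* is a pair $m=(\mu,\Sigma)$ with $\Sigma$ positive definite. Write $b=\mu-r\mathbf 1$. The Kelly portfolio of $m$ and its excess growth rate are
$$\pi(m)=\Sigma^{-1}b,\qquad k(m)=\tfrac12b^\top\Sigma^{-1}b=\max_{\mathbf a\in\mathbb R^d}\{\mathbf a^\top b-\tfrac12\mathbf a^\top\Sigma\mathbf a\}.$$
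The function $k$ is smooth and convex.

The market chooses a process $m_t$ in a compact convex set $K$ of models. The investor chooses proportions $\alpha_t$ in a compact convex set $A\subset\mathbb R^d$. Both are progressively measurable for a $d$-dimensional Brownian motion $W$. Wealth satisfies
$$dX_t=X_t(r+\alpha_t^\top b_t)\,dt+X_t\alpha_t^\top\Sigma_t^{1/2}dW_t,\qquad X_0=x>0.$$
Given $\lambda_0>0$ and $g\in\mathbb R$, the investor maximizes and the market minimizes
$$J(\alpha,m)=\mathbb E\Big[U(e^{-gT}X_T)+\lambda_0\int_0^TF(m_t)\,dt\Big].$$
The benchmark does not enlarge the class of games in GLLN, since it amounts to lowering $r$ and all drifts by $g$. For power utility it is also equivalent to taking no benchmark and the penalty weight $\lambda_0e^{\gamma gT}$.

### 2.1 Value functions

Put $\kappa=g-r$ and $Y_t=e^{r(T-t)-gT}X_t$. The terminal utility is then $U(Y_T)$, and
$$dY_t=Y_t\alpha_t^\top(b_t\,dt+\Sigma_t^{1/2}dW_t),\qquad Y_0=xe^{-\kappa T}.\tag{1}$$
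For a remaining time $\tau$ and an initial state $y$, the upper and lower values are
$$\bar v(\tau,y)=\sup_\Gamma\inf_mJ(\Gamma(m),m),\qquad \underline v(\tau,y)=\inf_\Delta\sup_\alpha J(\alpha,\Delta(\alpha)).$$
As in GLLN, $\Gamma$ and $\Delta$ range over the nonanticipative maps from one player's controls to the other's.

### 2.2 Assumptions

The following two assumptions are in force throughout.

**Assumption 1.** The penalty $F$ is continuous and strictly convex on $K$, with minimum value $0$ at the *reference model* $m_0$. Moreover
$$0<k_1:=\min_Kk<k_0:=k(m_0).$$

**Assumption 2.** The utility $U\in C^2(0,\infty)$ has $U'>0>U''$, and $\eta_-\le -U'(y)/(yU''(y))\le\eta_+$ for positive constants $\eta_\pm$. The set $A$ contains $\rho\,\pi(m)$ whenever $m\in K$ and $0\le\rho\le\eta_+k_0/k_1$.

For $\kappa\in[k_1,k_0]$, the cost of holding the excess growth rate down to $\kappa$ is
$$f(\kappa)=\min\{\lambda_0F(m):m\in K,\ k(m)\le\kappa\}.\tag{2}$$
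We denote the unique minimizer by $m^\kappa$. Thus $m^{k_0}=m_0$. We call $m_1:=m^{k_1}$ the *worst model*.

## 3 The dual equation

For $w\ge0$ let
$$G(w)=\min_{m\in K}\{wk(m)+\lambda_0F(m)\},$$
with unique minimizer $M(w)$. For $w<0$ put $G(w)=k_0w$. Clearly
$$k_1w\le G(w)\le\min\{k_0w,\ k_1w+f(k_1)\},\qquad w\ge0.\tag{3}$$

**Lemma 1.** *The function $G$ is concave and $C^1$, with $k_1\le G'\le k_0$. The map $M$ is continuous, and for $w\ge0$,*
$$G'(w)=k(M(w)),\qquad M(w)=m^{G'(w)}.$$
*As $w\to\infty$, $M(w)\to m_1$. For $\kappa\in(k_1,k_0)$,*
$$f(\kappa)=\max_{w\in\mathbb R}\{G(w)-\kappa w\},$$
*and the set of maximizers is $\{G'=\kappa\}=-\partial f(\kappa)$, a compact interval in $(0,\infty)$.*

*Proof.* Compactness and uniqueness give the continuity of $M$, and the envelope theorem gives $G'=k\circ M$. Since $M(0)=m_0$, the extension to $w<0$ is concave and $C^1$.

If $k(m)\le G'(w)$, then $\lambda_0F(m)\ge G(w)-wG'(w)=\lambda_0F(M(w))$. Hence $M(w)=m^{G'(w)}$ and $f(G'(w))=G(w)-wG'(w)$.

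Comparing $M(w)$ with $m_1$ gives $F(M(w))\le F(m_1)$ and $k(M(w))\le k_1+f(k_1)/w$. So $M(w)\to m_1$, and $G'$ takes every value in $(k_1,k_0]$. The rest is Fenchel duality. ∎

Let $D=\partial_{zz}-\partial_z$. The dual equation is
$$V_\tau=G(DV),\qquad V(0,z)=V_0(z):=\sup_{y>0}\{U(y)-ye^z\}.\tag{4}$$
We solve it in the class $\mathcal E$ of continuous functions on $[0,\infty)\times\mathbb R$ that are $C^{1,2}$ for $\tau>0$ and bounded by $Ce^{C|z|}$ on each bounded time interval. Write
$$P=-V_z,\qquad w=DV=P-P_z,\qquad\rho=w/P.$$

The next proposition is a verification result of a standard kind. We prove it because the Lipschitz hypothesis of GLLN excludes power utility.

**Proposition 1.** *Equation (4) has a unique solution in $\mathcal E$. It satisfies $P>0$ and $\eta_-k_1/k_0\le\rho\le\eta_+k_0/k_1$. Both $\bar v$ and $\underline v$ equal*
$$v(\tau,y)=\min_z\{V(\tau,z)+ye^z\}.$$
*The minimizer is the unique solution of*
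$$\ln P(\tau,z)-z=\ln y.\tag{5}$$
*At this point $v=V+P$, $yv_y=P$ and $-v_y/(yv_{yy})=\rho$. The Hamiltonian of the game has the unique saddle point*
$$\hat m=M(w),\qquad\hat\alpha=\rho\,\pi(\hat m).\tag{6}$$
*Sampling these feedbacks on a fine enough time grid gives $\varepsilon$-optimal strategies for both players.*

*Proof.* See Appendix A.2. ∎

Through (5), we also regard $\rho$, $\hat m$ and $\hat\alpha$ as functions of $(\tau,y)$. The investor holds the Kelly portfolio of the model $\hat m$, multiplied by her effective risk tolerance $\rho$.

## 4 The Kelly turnpike

**Assumption 3.** We have $yU'(y)\to0$ as $y\to0$ and $yU'(y)\to\infty$ as $y\to\infty$. For some $\eta>1$, $U'(y)=O(y^{-1/\eta})$ as $y\to\infty$.

Power utility with $0<\gamma<1$ satisfies this with $\eta=1/(1-\gamma)$. In general the risk tolerance of $U$ need not converge at $0$ or at $\infty$.

### 4.1 Convergence of the optimal controls

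**Theorem 1 (Kelly turnpike).** *Let Assumption 3 hold, and let $\eta k_1<\kappa<k_0$. Suppose that $T\to\infty$ and $-T^{-1}\ln y_T\to\kappa$. Then, at $(T,y_T)$,*
$$\frac vT\to f(\kappa),\qquad\rho\to1,\qquad\hat m\to m^\kappa,\qquad\hat\alpha\to\pi(m^\kappa).$$

*Proof.* See Appendix A.3. ∎

The theorem applies in particular to $y_T=xe^{-\kappa T}$. If $K$ allows very large covariances, then $k_1$ is close to zero. The theorem then covers nearly every benchmark rate between the interest rate and the Kelly growth rate of the reference model. Theorem 3 shows that neither endpoint can be improved.

Informally, if wealth outgrew the benchmark, the utility would be exponentially large, and the market can prevent this at a cost linear in $T$. Once wealth is held to the benchmark's growth rate, further distortion gains the market nothing at order $T$. The investor therefore maximizes the cost of being held back, and $\pi(m^\kappa)$ does this.

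The optimal controls stay near their limits for almost the whole investment period.

**Corollary 1.** *Under the hypotheses of Theorem 1, let $Y$ be any weak solution of (1) under the feedbacks (6), with controls $\alpha_t,m_t$. For every $\varepsilon\in(0,1)$,*
$$\sup_{t\le(1-\varepsilon)T}\big(|\alpha_t-\pi(m^\kappa)|+|m_t-m^\kappa|\big)\to0\quad\text{in probability.}$$

*Proof.* Weak solutions exist because $\ln Y$ has bounded continuous coefficients. Put $\kappa_t=-\ln Y_t/(T-t)$. Then $\kappa_0\to\kappa$ and
$$d\kappa_t=\frac{\kappa_t\,dt-d\ln Y_t}{T-t}.$$
Stop at time $(1-\varepsilon)T$, or earlier if $\kappa_t$ leaves a fixed compact neighbourhood of $\kappa$ in $(\eta k_1,k_0)$.

The drift of $\ln Y$ is $(2\rho-\rho^2)k(\hat m)$. Theorem 1 holds along arbitrary sequences, so this drift is $\kappa_t+o(1)$ uniformly before stopping. The drift of $\kappa_t$ therefore contributes $o(1)\ln(1/\varepsilon)$. Its martingale part has quadratic variation $O(1/(\varepsilon T))$. By Doob's inequality, $\sup_{t\le(1-\varepsilon)T}|\kappa_t-\kappa|\to0$ in probability. A second use of Theorem 1 finishes the proof. ∎

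### 4.2 Expansion of the value

**Theorem 2.** *Under the hypotheses of Theorem 1, suppose that $f$ is $C^3$ near $\kappa$ and $f''(\kappa)>0$. Then, for every $x>0$,*
$$v(T,xe^{-\kappa T})=f(\kappa)\,T+\kappa f''(\kappa)\ln T+O(1).$$

*Proof.* See Appendix A.4. ∎

The constant portfolio $\pi(m^\kappa)$ comes within $O(\ln T)$ of this value. Indeed, take $p$ with $G'(p)=\kappa$. Assumption 3 gives $U(y)\ge p\ln y-C$. By inequality (11) below, this portfolio earns at least
$$p(\ln x-\kappa T)+TG(p)-C=f(\kappa)T+O(1)$$
against every control of the market.

## 5 The phase diagram for power utility

**Theorem 3.** *Let $U(y)=y^\gamma/\gamma$ with $\gamma<1$, $\gamma\ne0$, and put $\eta=1/(1-\gamma)$. Suppose that $T\to\infty$ and $-T^{-1}\ln y_T\to\kappa$. Then, at $(T,y_T)$,*
$$\hat m\to m_\infty,\qquad\rho\to\rho_\infty,\qquad\hat\alpha\to\rho_\infty\,\pi(m_\infty),$$
*with the following limits.*

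| Utility | Range of $\kappa=g-r$ | $m_\infty$ | $\rho_\infty$ |
|---|---|---|---|
| $0<\gamma<1$ | $\kappa<\eta k_1$ | $m_1$ | $\eta$ |
| | $\eta k_1<\kappa\le k_0$ | $m^\kappa$ | $1$ |
| | $\kappa>\max(\eta k_1,k_0)$ | $m_0$ | the point of $[\eta k_1/k_0,\ \eta]$ nearest to $\sqrt{\kappa/k_0}$ |
| $\gamma<0$ | $\kappa<\eta^2k_1$ | $m_0$ | $\eta$ |
| | $\eta^2k_1<\kappa<\eta k_1$ | $m_0$ | $\eta k_1/k_0$ |
| | $\kappa>\eta k_1$ | $m_1$ | $\eta$ |

*Proof.* See Appendix A.5. ∎

No limit depends on $\lambda_0$ or on $x$. One might expect a penalty to produce the Merton portfolio of an intermediate model chosen by the market. This happens in none of the six phases: whenever $m_\infty$ differs from both $m_0$ and $m_1$, the risk tolerance is $1$ rather than $\eta$.

For $\gamma<0$ the two players react at different thresholds. At $\kappa=\eta^2k_1$ the investor cuts her position by the factor $k_1/k_0$. The market leaves the reference model only at the larger rate $\eta k_1$.

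Taking $\kappa=-r$ gives the answer without a benchmark.

**Corollary 2.** *Let $g=0$ and $r\ge0$. For every $\lambda_0>0$ and $x>0$, the optimal initial portfolio converges to $\eta\,\pi(m_1)$ if $0<\gamma<1$, and to $\eta\,\pi(m_0)$ if $\gamma<0$.*

In this setting, the logarithm is therefore the only isoelastic utility for which the intermediate solution of GLLN survives at long horizons.

## 6 Explicit examples

### 6.1 Uncertain volatility

Let $d=1$, let $b=\mu-r>0$ be known, and let the volatility range over $[\sigma_{\min},\sigma_{\max}]$ with reference value $\sigma_0<\sigma_{\max}$. The model $m^\kappa$ has volatility $\sigma_\kappa=b/\sqrt{2\kappa}$, whatever the penalty.

For $0<\gamma<1$ and $\kappa\ne\eta k_1$, the limiting fraction in the stock is
$$\text{the point of }\Big[\frac{\eta b}{\sigma_{\max}^2},\frac{\eta b}{\sigma_0^2}\Big]\text{ nearest to }\min\Big\{\frac{2\kappa^+}b,\frac{\sqrt{2\kappa^+}}{\sigma_0}\Big\}.$$
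The square-root branch is the portfolio that maximizes the asymptotic probability of beating the benchmark in the reference model (Pham, 2014, Section 4). For $\gamma<0$, the fraction jumps from $\eta b/\sigma_0^2$ to $\eta b/\sigma_{\max}^2$ at $\kappa=\eta^2b^2/(2\sigma_{\max}^2)$.

For example, take $b=0.06$, $\sigma_0=0.2$ and $\sigma_{\max}=0.6$. If $\gamma=1/2$, the Kelly phase is $1\%<\kappa\le4.5\%$, and across it the fraction rises linearly from $1/3$ to $3/2$. If $\gamma=-1$, the fraction falls from $3/4$ to $1/12$ at $\kappa=0.125\%$.

For the penalty $F=(\sigma-\sigma_0)^2$ of GLLN, Theorem 2 reads
$$v=\lambda_0(\sigma_\kappa-\sigma_0)^2\,T+\frac{\lambda_0\sigma_\kappa(4\sigma_\kappa-3\sigma_0)}{2\kappa}\ln T+O(1).$$

### 6.2 Uncertain drift

Let $d=1$, let $\sigma$ be known, and take the entropy penalty $F=(\mu-\mu_0)^2/(2\sigma^2)$ on a compact interval of drifts above $r$. In the Kelly phase,
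$$f(\kappa)=\lambda_0(\sqrt{k_0}-\sqrt\kappa)^2,\qquad\pi(m^\kappa)=\sqrt{2\kappa}/\sigma.$$
Up to the factor $\lambda_0$, these are the optimal decay rate of the shortfall probability and the portfolio attaining it (Pham, 2014, Section 4). This agreement is to be expected. With unrestricted drifts, the entropy penalty reduces the game to minimizing $\mathbb E\,e^{-U(Y_T)/\lambda_0}$, a smoothed shortfall probability. That change-of-measure argument is not available for uncertain covariances.

## 7 Conclusion

An additive penalty changes long-run portfolio choice qualitatively. Over an interval of benchmark rates it turns investors with different utilities into the same growth maximizer, whose model is given by the finite-dimensional program (2). For power utility the remaining limits are explicit as well. We have not treated the threshold $\kappa=\eta k_1$, the threshold $\kappa=\eta^2k_1$ for $\gamma<0$, or sets of models on which $\inf k=0$.

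## A Appendices

### A.1 Tools for the dual equation

**Diffusions.** Let $a(\tau,z)$ be Borel with values in $[k_1,k_0]$. An *$a$-diffusion from $(\tau,z)$* is a weak solution of
$$dZ_t=-a(\tau-t,Z_t)\,dt+\sqrt{2a(\tau-t,Z_t)}\,dB_t,\qquad Z_0=z,\quad t\le\tau.$$
One exists (Krylov, 1980, Section 2.6), and $Z_t$ has full support for $t>0$ (Bass, 1998, Section I.8). Since the coefficients are bounded, for each $\theta>0$ there is $C=C(\theta,k_0)$ with
$$\mathbb E\exp\big(\theta\sup_{u\le t}|Z_u-z|\big)\le Ce^{Ct}.\tag{7}$$
A continuous function $h$ of exponential growth is called *$a$-harmonic* if $h(\tau-t,Z_t)$ is a martingale for every $a$-diffusion.

**Comparison.** Let $V^1,V^2\in\mathcal E$ be a subsolution and a supersolution of $V_\tau=G(DV)$. Then $h=V^1-V^2$ satisfies $h_\tau\le aDh$, where $a=\int_0^1G'(DV^2+\theta Dh)\,d\theta$. Itô's formula and (7) give
$$h(\tau,z)\le\mathbb E\,h(0,Z_\tau).\tag{8}$$
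In particular, the comparison principle holds in $\mathcal E$. The difference of two solutions is $a$-harmonic.

**Regularity.** We use the following form of Krylov's theorem (Krylov, 1987, Chapter 6; Wang, 1992). Let $\widetilde G$ be concave, with $\widetilde G(0)=0$ and $k_1\le\widetilde G'\le k_0$.

- For bounded Lipschitz initial data, $h_\tau=\widetilde G(Dh)$ has a bounded solution in $\mathcal E$.
- If $h$ is a classical solution on a backward parabolic cylinder of radius $R\le1$, then $h_\tau,h_z,h_{zz}$ are bounded by $CR^{-2}\sup|h|$ on the cylinder of half the radius. Their parabolic $\delta$-Hölder seminorms there are at most $CR^{-2-\delta}\sup|h|$. The constants $C$ and $\delta>0$ depend only on $k_0,k_1$.

Continuous data of exponential growth can be approximated locally uniformly by bounded Lipschitz data with a common exponential bound. By (7) and (8) the solutions converge locally uniformly, and by the interior estimate the limit is classical. So all such data have a unique solution in $\mathcal E$.

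**Special solutions.** For any constants $c_1,c_2,p$, the function
$$Q=c_1+c_2e^z-pz+\tau G(p)\tag{9}$$
is a solution, because $DQ=p$. For constants $\nu,\omega$, the wave $\Phi(z-\nu\tau)+\omega\tau$ is a solution if $\Pi=-\Phi'$ satisfies
$$\Pi'=\Pi-G^{-1}(\nu\Pi+\omega).\tag{10}$$
The right side is globally Lipschitz, so these waves belong to $\mathcal E$.

**Lemma 2.** *Let $h$ and $j>0$ be $a$-harmonic. If $h/j$ is nondecreasing in $z$ at time $0$, it is so at every time.*

*Proof.* Take independent $a$-diffusions $Z^1,Z^2$ from $(\tau,z_1)$ and $(\tau,z_2)$, with $z_1<z_2$. By independence,
$$h(\tau-t,Z^2_t)\,j(\tau-t,Z^1_t)-h(\tau-t,Z^1_t)\,j(\tau-t,Z^2_t)$$
is a martingale. It vanishes when the paths meet, and it is nonnegative at time $\tau$ if they have not met. By optional stopping its initial value is nonnegative. ∎

**Lemma 3.** *Let $V\in\mathcal E$ be a solution with $C^2$ data whose first two derivatives have exponential growth. Then $V_\tau,V_z,V_{zz}$ are continuous up to $\tau=0$ and have exponential growth. Both $V_\tau$ and $V_z$ are $a$-harmonic for $a=G'(DV)$.*

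*Proof.* Given $z_0$, choose $Q$ in (9) to match the data to second order at $z_0$. Let $\tau\le1$. By Taylor's formula, (7) and (8), on $[0,\tau]\times[z_0-\sqrt\tau,z_0+\sqrt\tau]$ we have
$$|V-Q|\le Ce^{C|z_0|}\tau,\qquad |V-Q|=o(\tau)\quad(\tau\to0),$$
the latter locally uniformly in $z_0$. Apply the interior estimate to $V-Q$, with $\widetilde G=G(p+\cdot)-G(p)$ and $R=\sqrt\tau$. This proves the first assertion for $\tau\le1$. For later times, apply the estimate to $V$ itself.

Let $V^\varepsilon$ be the translate of $V$ by $\varepsilon$ in one of its variables. Concavity of $G$ gives $(V^\varepsilon-V)_\tau\le aD(V^\varepsilon-V)$. So $V^\varepsilon-V$ is a submartingale along an $a$-diffusion while the remaining time exceeds $|\varepsilon|$. Divide by $|\varepsilon|$ and let $\varepsilon\to0$ from each side. By dominated convergence, the derivative and its negative are both submartingales. Continuity extends this to remaining time $0$. ∎

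### A.2 Proof of Proposition 1

At $\tau=0$ and $e^z=U'(y)$, we have $P=yU'(y)$ and $\rho=-U'(y)/(yU''(y))$. By Assumption 2, Lemma 3 applies. By (3), the inequalities
$$P>0,\qquad k_1\eta_-P\le V_\tau\le k_0\eta_+P$$
hold at time $0$, and harmonicity extends them to all times. Hence $w>0$, and (3) gives the bounds on $\rho$.

The left side of (5) has derivative $-\rho$ in $z$. So (5) has a unique solution, and it minimizes $V+ye^z$. The envelope theorem gives $v_y=e^z$ and $v_\tau=G(w)$. The stated identities follow, as does $v(0,\cdot)=U$.

The Hamiltonian is
$$H(\mathbf a,m)=P\,\mathbf a^\top b-\frac P{2\rho}\,\mathbf a^\top\Sigma\mathbf a+\lambda_0F(m).$$
Its unique maximizer in $\mathbf a$ is $\rho\pi(m)\in A$, and the maximum is $wk(m)+\lambda_0F(m)$. Put $\pi=\pi(M(w))$. The affine function $m\mapsto\pi^\top b-\frac12\pi^\top\Sigma\pi$ is tangent to $k$ at $M(w)$. The first-order condition for $M(w)$ therefore gives
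$$w\big(\pi^\top b-\tfrac12\pi^\top\Sigma\pi\big)+\lambda_0F(m)\ge G(w),\qquad m\in K.\tag{11}$$
Thus (6) is the unique saddle point, and its value is $G(w)=v_\tau$.

The functions $v$, $yv_y$ and $y^2v_{yy}$ have exponential growth in $\ln y$, and $\ln Y$ has bounded coefficients. By Itô's formula,
$$J(\alpha,m)-v(T,Y_0)=\mathbb E\int_0^T\big[H(\alpha_t,m_t)-H(\hat\alpha,\hat m)\big]\,dt,$$
where $H$ and the feedbacks are evaluated at $(T-t,Y_t)$.

Let $\Gamma_n,\Delta_n$ hold the feedbacks $\hat\alpha,\hat m$ fixed between the points of a grid of mesh $T/n$. The feedbacks are bounded and continuous, and the increments of $\ln Y$ obey moment bounds that are uniform in the controls. Hence
$$\inf_mJ(\Gamma_n(m),m)\ge v-o(1),\qquad\sup_\alpha J(\alpha,\Delta_n(\alpha))\le v+o(1).$$
This gives $\bar v\ge v\ge\underline v$.

On each grid interval, $\Delta_n$ uses only the control on earlier intervals. So for any $\Gamma$, the equation $m=\Delta_n(\Gamma(m))$ can be solved one interval at a time. This gives $\bar v\le v$. In the same way $\underline v\ge v$. ∎

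From now on, fix $L\ge1$ with $1/L\le\rho\le L$. Then
$$|\partial_z\ln P|\le L,\qquad\partial_z(\ln P-z)\le-1/L.\tag{12}$$

### A.3 Proof of Theorem 1

Put $q=\eta-1>0$ and $I=(\eta k_1,k_0)$. By Assumption 3, the function $P_0=-V_0'$ tends to $\infty$ at $-\infty$ and to $0$ at $+\infty$, and $P_0\le C(1+e^{-qz})$. Consequently
$$V_0\le C(1+e^{-qz}),\qquad\inf_z\{V_0(z)+pz\}>-\infty\quad\text{for every }p>0.\tag{13}$$

**Step 1: the leading term.** We show that, for any continuous data satisfying (13),
$$V(T,\zeta T)/T\to f(\zeta),\qquad\zeta\in I.\tag{14}$$
Comparison with (9) gives $V\ge-C_p-pz+\tau G(p)$ for each $p>0$. Choosing $p$ with $G'(p)=\zeta$ gives the lower bound.

For the upper bound, solve (10) with $\nu=\zeta$ and $\omega=f(\zeta)+\varepsilon$. By Lemma 1, $\zeta\Pi+\omega\ge G(\Pi)+\varepsilon$, so $\Phi''=-\Pi'\ge\varepsilon/k_0$. Thus $\Phi$ is bounded below. As $z\to-\infty$, we have $\Pi\to\infty$, and (3) gives
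$$-\Pi'/\Pi\to\zeta/k_1-1>q.$$
Hence $V_0\le\Phi+C$. Comparison gives $V(T,\zeta T)\le\Phi(0)+C+(f(\zeta)+\varepsilon)T$, which proves (14).

**Step 2: the first derivative.** Define the nonincreasing envelopes
$$P_0^-(z)=\inf_{z'\le z}P_0(z'),\qquad P_0^+(z)=\sup_{z'\ge z}P_0(z').$$
The data $V_0^\pm=-\int_0^zP_0^\pm$ are convex and satisfy (13). Let $V^\pm$ be their solutions and $P^\pm=-V^\pm_z$. Apply Lemma 2, with $j=1$, to the differences of solutions
$$V^\pm(\tau,z+\varepsilon)-V^\pm(\tau,z)\quad(\varepsilon>0),\qquad V^--V,\qquad V-V^+.$$
It follows that $V^\pm$ are convex in $z$ and that $P^-\le P\le P^+$.

By Step 1, the convex functions $\zeta\mapsto V^\pm(T,\zeta T)/T$ converge to $f$ on $I$. Their derivatives at points tending to $\kappa$ therefore approach $\partial f(\kappa)$ (Rockafellar, 1970, Theorem 24.5). Write $-\partial f(\kappa)=[p_-,p_+]\subset(0,\infty)$. We obtain
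$$\operatorname{dist}\big(P(T,z_T),[p_-,p_+]\big)\to0\quad\text{whenever }z_T/T\to\kappa.\tag{15}$$

**Step 3: a Liouville property.** Let $\mathcal F$ be the set of classical solutions $\widetilde V$ on $\mathbb R^2$ with
$$\widetilde V(0,0)=0,\qquad p_-\le\widetilde P:=-\widetilde V_z\le p_+,\qquad0\le\widetilde V_\tau\le k_0Lp_+.$$
By the interior estimate, $\mathcal F$ is compact in $C^{1,2}_{\rm loc}$. It is invariant under translations, after subtracting a constant.

Choose a member that maximizes $\widetilde V_\tau(0,0)$. By translation invariance, its time derivative attains its global maximum at the origin. Apply Lemma 3, starting from time $-1$. Since the diffusion has full support, $\widetilde V_\tau(-1,\cdot)$ is identically equal to this maximum.

Thus $\widetilde P-\widetilde P_z$ equals a constant $\bar w$ at time $-1$. The only bounded solution of this ordinary differential equation is $\widetilde P=\bar w$, so $\bar w\le p_+$. Arguing likewise with the minimum, we find that every member of $\mathcal F$ satisfies $p_-\le D\widetilde V\le p_+$ everywhere.

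On this interval $G(w)=\kappa w+f(\kappa)$. So $\widetilde P$ is a bounded entire solution of $\widetilde P_\tau=\kappa D\widetilde P$, a heat equation with constant drift. It is therefore constant, and $D\widetilde V=\widetilde P$.

**Step 4: conclusion.** Let $z_T$ solve (5) at $(T,y_T)$. By (15), $\ln P(T,\kappa T)=O(1)$. Then (12) gives
$$|z_T-\kappa T|\le L\,|\ln y_T+\kappa T|+O(1),\tag{16}$$
so $z_T/T\to\kappa$. By (14) and (15), $v/T=(V+P)(T,z_T)/T\to f(\kappa)$.

Consider the translates $V(T+\cdot,z_T+\cdot)-V(T,z_T)$. By (15), the bound $0<V_\tau\le k_0LP$ and the interior estimate, they are relatively compact in $C^{1,2}_{\rm loc}$, and their limits lie in $\mathcal F$. Step 3 shows that, at $(T,z_T)$, $\rho\to1$ and $w$ approaches $[p_-,p_+]$. On this interval $M=m^\kappa$ by Lemma 1. The theorem now follows from (6). ∎

### A.4 Proof of Theorem 2

Write $\zeta=z/\tau$, $\xi=\zeta-\kappa$, $\beta=\kappa f''(\kappa)$ and $\phi_\pm(\zeta)=f(\zeta)\pm\xi^4$. On the region $|\xi|\le\delta$, $\tau\ge\tau_0$, define
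$$S_\pm=\tau\phi_\pm(\zeta)+\beta\ln\tau\pm\big(C_2-3C_1\tau^{-1/3}\big).$$
Let $p=-f'(\zeta)$, so that $G(p)=f(\zeta)+\zeta p$ and $G'(p)=\zeta$. Direct computation gives
$$\partial_\tau S_\pm=G(p)\pm\xi^4\mp4\zeta\xi^3+\frac\beta\tau\pm C_1\tau^{-4/3},$$
$$DS_\pm=p+h,\qquad h=\mp4\xi^3+\frac{\phi_\pm''(\zeta)}\tau.$$

Near $-f'(\kappa)$, the function $G'$ is the inverse of $-f'$, so $G$ is $C^2$ there. Hence $G(p+h)=G(p)+\zeta h+O(h^2)$. Also $\beta-\zeta\phi_\pm''(\zeta)=O(|\xi|)$. Therefore
$$\pm\big(\partial_\tau S_\pm-G(DS_\pm)\big)\ge\xi^4+C_1\tau^{-4/3}-C\Big(\frac{|\xi|}\tau+\xi^6+\tau^{-2}\Big).$$
By Young's inequality, $C|\xi|/\tau\le\xi^4/2+C'\tau^{-4/3}$. The right side is thus nonnegative for small $\delta$ and large $\tau_0,C_1$.

On the two sides $\xi=\pm\delta$, (14) gives $V=\tau f(\zeta)+o(\tau)$. So $S_-\le V\le S_+$ on the parabolic boundary of the region, provided $C_2$ is large. The maximum principle on bounded truncations extends these inequalities to the whole region. At $\xi=0$ they give
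$$V(T,\kappa T)=f(\kappa)T+\beta\ln T+O(1).$$
For $y_T=xe^{-\kappa T}$, (16) gives $z_T=\kappa T+O(1)$. Since $P$ is bounded there and $v=V+P$, the theorem follows. ∎

### A.5 Proof of Theorem 3

Put $q=\eta-1$, which has the sign of $\gamma$. Then $V_0=e^{-qz}/q$. Define
$$c=\eta k_1,\qquad c_0=\eta k_0,\qquad R_\nu=q^{-1}e^{-q(z-\nu\tau)},\qquad\ell_\nu(\zeta)=(1-\nu/k_0)(\zeta-\nu).$$
Since $DR_\nu=\eta e^{-q(z-\nu\tau)}>0$, comparison and (3) give
$$R_c\le V\le\min\{R_{c_0},\ R_c+f(k_1)\tau\}.\tag{17}$$
In particular, $V$ has the sign of $q$. We first compute the exponential rate of $V$, and then recover its derivatives from that rate.

**Lemma 4.** *The limit $\Lambda(\zeta)=\lim_{T\to\infty}T^{-1}\ln|V(T,\zeta T)|$ exists in the following cases.*

(i) *If $q(c-\zeta)>0$, then $\Lambda(\zeta)=q(c-\zeta)>0$.*

(ii) *If $q>0$ and $\zeta>\max(c,k_0)$, then $\Lambda(\zeta)=\min_{c\le\nu\le c_0}\ell_\nu(\zeta)<0$.*

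(iii) *If $q<0$ and $\zeta<c$, then $\Lambda(\zeta)=\max\{\ell_c(\zeta),\ell_{c_0}(\zeta)\}<0$.*

*Proof.* Part (i) follows from (17).

For the lower bounds we use a Gaussian estimate. Suppose that $h\ge0$ satisfies $h_\tau\ge kDh$ for a constant $k\in[k_1,k_0]$. Let $\theta\in(0,1]$, and suppose that $h((1-\theta)T,\cdot)\ge e^{lT+o(T)}$ on $[\xi T,\xi T+1]$. The $k$-diffusion from $(T,\zeta T)$ has mean $(\zeta-k\theta)T$ and variance $2k\theta T$ at time $\theta T$. The supermartingale inequality gives
$$\liminf_{T\to\infty}T^{-1}\ln h(T,\zeta T)\ge l-\frac{(\zeta-k\theta-\xi)^2}{4k\theta}.\tag{18}$$

*Upper bound in (ii).* The minimizer $\nu(\zeta)$ is the point of $[c,c_0]$ nearest to $(\zeta+k_0)/2$. It lies in $(k_0,\zeta)$, so the minimum is negative.

Take $\nu<\zeta$ with $\max(c,k_0)<\nu<c_0$, and solve (10) with $\omega=0$ and $\Pi(0)=1$. Then $\Pi>0$ and $\Pi'/\Pi\le1-\nu/k_0<0$. Therefore
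$$\frac{\Pi'}\Pi\to1-\frac\nu{k_0}>-q\quad(z\to+\infty),\qquad\frac{\Pi'}\Pi\to1-\frac\nu{k_1}<-q\quad(z\to-\infty).$$
So $\Phi=\int_z^\infty\Pi$ dominates a positive multiple of $e^{-qz}$, and a translate of $\Phi$ dominates $V_0$. By comparison, $\limsup T^{-1}\ln V(T,\zeta T)\le\ell_\nu(\zeta)$. Now let $\nu\to\nu(\zeta)$.

*Lower bound in (ii).* Since $V>0$, (12) gives $V\ge\int_z^\infty P\ge P/L$. Hence $w\le L^2V$.

Fix $k\in(k_1,k_0)$, and choose $\delta>0$ such that $G(u)\ge ku$ on $[0,L^2\delta]$. Let $\chi$ be smooth, concave and nondecreasing, equal to the identity near $0$ and constant on $[\delta,\infty)$. Then $h=\chi(V)$ satisfies
$$h_\tau-kDh=\chi'(V)\big(G(w)-kw\big)-k\chi''(V)P^2\ge0.$$
By (17), estimate (18) holds with $l=-q(\xi-c(1-\theta))^+$. Let $k\uparrow k_0$ and choose $\theta,\xi$ as follows.

| Case | $\theta$ | $\xi$ | Right side of (18) |
|---|---|---|---|
| $\zeta+k_0<2c$ | $\dfrac{\zeta-c}{c-k_0}$ | $c(1-\theta)$ | $\ell_c(\zeta)$ |
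| $2c\le\zeta+k_0\le2c_0$ | $1$ | $0$ | $-(\zeta-k_0)^2/(4k_0)$ |
| $\zeta+k_0>2c_0$ | $1$ | $\zeta+k_0-2c_0$ | $\ell_{c_0}(\zeta)$ |

In the first case $0<\zeta-c<c-k_0$, so $\theta\in(0,1)$. In each case the last column equals $\ell_{\nu(\zeta)}(\zeta)$.

*Lower bound in (iii).* Now $c<c_0<k_0$, and (17) gives the lower bound $\ell_{c_0}(\zeta)$. Put $\zeta_*=c+c_0-k_0$, which lies in $(2c-k_0,c)$. Since
$$\ell_c(\zeta)-\ell_{c_0}(\zeta)=(c_0-c)(\zeta-\zeta_*)/k_0,$$
it remains to treat $\zeta_*<\zeta<c$.

The function $h=-V>0$ satisfies $h_\tau\ge k_0Dh$. Take $\theta=(c-\zeta)/(k_0-c)\in(0,1)$ and $\xi>c(1-\theta)$. By (17), estimate (18) holds with $l=0$. Letting $\xi\downarrow c(1-\theta)$ gives the lower bound $\ell_c(\zeta)$.

*Upper bound in (iii).* Take $\max(\zeta,0)<\nu_1<c$ and $c_0<\nu_2<k_0$. Solve (10) with $\nu=\nu_i$, $\omega=0$ and $\Pi_i(0)>0$ small. As $z\to-\infty$, we have $\Pi_i\to0$ and $\Pi_i'/\Pi_i\to1-\nu_i/k_0>0$. Put $N_i=\int_{-\infty}^z\Pi_i$.

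We have $\Pi_1'/\Pi_1\ge1-\nu_1/k_1>-q$ everywhere, and $1-\nu_2/k_0<-q$. Thus $N_1e^{qz}\to\infty$ at $+\infty$ and $N_2e^{qz}\to\infty$ at $-\infty$. So $N_1+N_2$ dominates a positive multiple of $e^{-qz}$.

Because $G$ is concave, the average of two solutions is a subsolution. For large $z_0$, comparison therefore gives
$$-V(\tau,z)\le\tfrac12N_1(z+z_0-\nu_1\tau)+\tfrac12N_2(z+z_0-\nu_2\tau).$$
At $(T,\zeta T)$ the right side has exponential rate $\max_i\ell_{\nu_i}(\zeta)$. Let $\nu_1\uparrow c$ and $\nu_2\downarrow c_0$. ∎

Next define the speed of the level curves of $V$,
$$s=\frac{V_\tau}P=\rho\,\frac{G(w)}w.\tag{19}$$
At time $0$ we have $\rho=\eta$ and $w=\eta e^{-qz}$, and $G(w)/w$ is nonincreasing in $w$. By Lemmas 2 and 3, $s(\tau,\cdot)$ takes values in $[c,c_0]$ and is monotone for every $\tau$. It is nondecreasing if $q>0$ and nonincreasing if $q<0$.

**Lemma 5.** *Suppose that $\Lambda$ exists and is $C^1$ near $\zeta$, with $\Lambda'(\zeta)\ne0$. If $z_T/T\to\zeta$, then*
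$$T^{-1}\ln P(T,z_T)\to\Lambda(\zeta),\qquad s(T,z_T)\to\zeta-\frac{\Lambda(\zeta)}{\Lambda'(\zeta)}.$$

*Proof.* For small $\varepsilon>0$, the integral of $P(T,\cdot)$ over $[\zeta T,(\zeta+\varepsilon)T]$ is a difference of two values of $V$ with distinct exponential rates. Its rate is therefore $\max\{\Lambda(\zeta),\Lambda(\zeta+\varepsilon)\}$. Since $\ln P$ is $L$-Lipschitz in $z$, letting $\varepsilon\to0$ proves the first claim.

For the second, pass to a subsequence along which $s(T,z_T)\to\nu$. Assume that $s$ is nondecreasing in $z$. In the other case the two cones below are exchanged. By Lemma 3, along a $G'(w)$-diffusion from $(T+t,z)$,
$$s(T+t,z)=\frac{\mathbb E[(sP)(T,Z_t)]}{\mathbb E[P(T,Z_t)]}.$$
By (12), Jensen's inequality and (7), the weight of the event $\{|Z_t-z|>|z-z_T|\}$ in this average is at most
$$e^{-|z-z_T|}\;\mathbb Ee^{(L+1)|Z_t-z|}\;\mathbb Ee^{L|Z_t-z|}\le Ce^{Ct-|z-z_T|}.$$
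Since $s$ is bounded and monotone, we obtain, locally uniformly in $(t,u)$,
$$\liminf s(Tt,Tu)\ge\nu\quad\text{on }\{t>1,\ u>\zeta+C(t-1)\},$$
$$\limsup s(Tt,Tu)\le\nu\quad\text{on }\{t>1,\ u<\zeta-C(t-1)\}.$$

Near the common vertex $(1,\zeta)$ of these cones,
$$\operatorname{sgn}(q)\,T^{-1}\ln|V(Tt,Tu)|\to\Psi(t,u):=\operatorname{sgn}(q)\,t\Lambda(u/t).$$
The left side is an increasing function of $V$, and the derivative of $V$ in the direction $(1,\nu')$ is $P(s-\nu')$. Monotonicity along segments passes to the limit. Hence, near the vertex, $\Psi_t+\nu'\Psi_u\ge0$ in the first cone for every $\nu'<\nu$, and $\Psi_t+\nu'\Psi_u\le0$ in the second for every $\nu'>\nu$.

Since $\Psi$ is $C^1$, it follows that $\Psi_t+\nu\Psi_u=0$ at the vertex. This says $\Lambda-\zeta\Lambda'+\nu\Lambda'=0$, which determines $\nu$. ∎

**End of the proof.** Let $z_T$ solve (5) at $(T,y_T)$. Suppose that $\kappa=\zeta-\Lambda(\zeta)$ for some $\zeta$ to which Lemma 5 applies. Then $\ln P(T,\zeta T)-\zeta T=-\kappa T+o(T)$, and (12) gives $z_T/T\to\zeta$. Put $\nu=\zeta-\Lambda(\zeta)/\Lambda'(\zeta)$. Since $w/P\in[1/L,L]$, Lemma 1 and (19) give two possibilities.

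- If $\Lambda(\zeta)>0$, then $w\to\infty$, $\hat m\to m_1$ and $\rho\to\nu/k_1$.
- If $\Lambda(\zeta)<0$, then $w\to0$, $\hat m\to m_0$ and $\rho\to\nu/k_0$.

In case (i) of Lemma 4, $\nu=c$ and $\kappa=c+\eta(\zeta-c)$. This gives the first and sixth rows of the theorem.

In case (ii), $\Lambda'=1-\nu(\zeta)/k_0$, so $\nu=\nu(\zeta)$. The map $\zeta\mapsto\kappa$ is an increasing bijection of $(\max(c,k_0),\infty)$ onto itself, and
$$\kappa-\frac{\nu^2}{k_0}=\frac\nu{k_0}(\zeta+k_0-2\nu).$$
Thus $\sqrt{\kappa k_0}-\nu$ has the sign of $(\zeta+k_0)/2-\nu$. It follows that $\nu$ is also the point of $[c,c_0]$ nearest to $\sqrt{\kappa k_0}$. This gives the third row.

In case (iii), $\nu=c_0$ for $\zeta<\zeta_*$ and $\nu=c$ for $\zeta_*<\zeta<c$. The map $\zeta\mapsto\kappa$ is an increasing bijection of $(-\infty,c)$ onto itself. It sends $\zeta_*$ to $cc_0/k_0=\eta^2k_1$. This gives the fourth and fifth rows.

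For $\kappa<k_0$, the second row is Theorem 1. It remains to treat $\kappa=k_0>c$ with $q>0$. By Lemmas 2 and 3, $V_\tau$ is nonincreasing in $z$, so both $G'(w)$ and $s$ are nondecreasing in $z$. Compare $z_T$ with the points corresponding to $\kappa=k_0\pm\varepsilon$, and use $G'(w)\le G(w)/w\le k_0$. At $(T,z_T)$ this gives
$$\liminf G'(w)\ge k_0-\varepsilon,\qquad k_0-\varepsilon\le\liminf s\le\limsup s\le\sqrt{k_0(k_0+\varepsilon)}.$$
So $G'(w)$, $G(w)/w$ and $s$ all tend to $k_0$. Then $\rho\to1$ by (19), and $\hat m\to m_0$ by Lemma 1. In every case, the limit of $\hat\alpha$ follows from (6). ∎
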